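\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumptions}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Posterior inconsistency for the Calder\'on problem]{Posterior Inconsistency for the Planar Calder\'on Problem with Product Priors at Every Polynomial Noise Level}
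\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Calder\'on problem in a disc. The scalar conductivity is discretised on $d$ pixels, whose values are a priori independent with a common positive $C^1$ density on a compact interval. The whole Dirichlet-to-Neumann map is observed in Gaussian noise of variance $1/n$. We let $d\to\infty$ along dyadic grids, with $n$ bounded by an arbitrary fixed power of $d$. We prove that the posterior is then inconsistent at every nonconstant continuous conductivity with values inside the interval. This is so even if posterior samples are judged only by their homogenised behaviour, and even if the data come from the pixel model. When also $n/d\to\infty$, the posterior concentrates on anisotropic conductivities which are nontrivial quasiconformal deformations of the truth, and the equal-tailed credible intervals for some smooth linear functional have coverage tending to zero. Under a log-uniform prior, a square inclusion is reconstructed with too small an area.
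\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Aim}
A simple way to set up a Bayesian inverse problem is to represent the unknown coefficient by $d$ grid values and to give these values independent priors on an interval. Lu \cite{Lu} proved a Bernstein--von Mises (BvM) theorem for such models when $d$ grows as the noise variance $1/n$ decreases. His growth condition is, up to logarithms,
\[
\sigma(d)^2\sqrt{d^3/n}\to0,
\]
where $\sigma(d)$ is the Lipschitz stability constant of the discretised problem. For a mildly ill-posed problem this asks that $n$ exceed a power of $d$. For a severely ill-posed problem it asks that $n$ be exponentially large in a power of $d$, which leaves room only for very coarse grids.

What does the posterior do on finer grids? Individual pixel values cannot then be recovered. One might still expect the unresolved fluctuations to average out, so that the large-scale picture is correct and smooth functionals can be estimated. Indeed, asymptotic normality of regular linear projections, and BvM theorems in weak topologies, are the questions on which the discussion in \cite[Section 1.2]{Lu} ends.

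Our aim is to decide this for product priors in the standard severely ill-posed example, the planar Calder\'on problem. The answer is negative at the level of consistency. If $n$ is at most polynomial in $d$, with any exponent, then the large-scale picture is wrong. When $n/d\to\infty$ the posterior uses the unresolved scales to build an anisotropic composite material. This material reproduces the boundary data of the truth while moving its level sets and changing their areas.

\subsection{Relevant Literature and Contribution}
The dimension dependence of Gaussian approximations has been improved since \cite{Lu}; see Katsevich \cite{Kat} and Katsevich and Spokoiny \cite{KS}. For mildly ill-posed problems and smoothing priors, BvM theorems for functionals and in weak norms were proved by Nickl \cite{Nic} and by Monard, Nickl and Paternain \cite{MNP}. Nickl and Paternain \cite{NP} found an obstruction to such theorems in Darcy's problem, in a setting where the posterior is consistent. For the Calder\'on problem, Abraham and Nickl \cite{AbN} obtained logarithmic contraction rates with smooth Gaussian priors. Bohr \cite{Bohr} proved a BvM theorem for conductivities that are constant on the pieces of a fixed partition, with any positive continuous prior density on a box. We study such models as the partition is refined.

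The deterministic mechanism behind our result is well known. Oscillating scalar conductivities can converge, in the sense of homogenisation, to anisotropic ones. By an observation of Tartar, anisotropic conductivities are determined by boundary data at best up to a change of variables. The consequences for reconstruction and stability were studied by Kohn and Vogelius \cite{KV}, Alessandrini and Cabib \cite{AC}, and Faraco, Kurylev and Ruiz \cite{FKR}. Closest to our theorem is an example of Rondi \cite{Ron}, in which unregularised solutions for specially constructed data fail to converge to the truth even in the homogenised sense. These works show that bad sequences exist. They do not determine how much posterior mass such sequences receive.

Inconsistent posteriors are known in other models \cite{DF}, and priors can degenerate under mesh refinement at fixed noise \cite{LS}. For linear problems, product priors lead to entropy minimisers \cite{GG}. There an injective forward map leaves the entropy nothing to choose once the data dominate. In our problem the forward map is injective on all scalar conductivities \cite{AP}, and yet the entropy makes a choice. We prove that it chooses against every nonconstant continuous truth in the range of the prior (Theorem \ref{thm:main}). We are not aware of an earlier result of this kind.

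The proof starts from a large deviation principle for the prior, which follows from a soft subadditivity argument; compare \cite{BGL} for one dimension and \cite{AKM} for the comparison of Dirichlet and Neumann problems. The two main steps come after it.
\begin{enumerate}
\item The rate function, although not explicit, is differentiable (Lemma \ref{lem:diff}). Hence a small anisotropy costs nothing to first order, and a suitable deformation of the truth is exponentially more probable than the truth.
\item Matching the whole Dirichlet-to-Neumann map to accuracy $d^{-k}$ has no additional cost at the large deviation scale, whatever the value of $k$ (Lemma \ref{lem:ball}). This goes far below the homogenisation error. The linearised forward map is not onto, so the errors must be cancelled by its quadratic part.
\end{enumerate}
The second step uses local spectral spaces as in \cite{BL}, a doubling inequality of the type in \cite{AE}, and Agrachev's second-order criterion for openness \cite[Chapter 20]{AS}. The idea of making finitely many polarisation coefficients vanish is familiar from near-cloaking \cite{AKLL}.

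\subsection{Structure}
Section \ref{sec:setup} contains the model, the assumptions and the main results. They are proved in Section \ref{sec:proof}. Section \ref{sec:appl} treats the size of an inclusion.

\subsection{Notations}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean, Frobenius and $\ell^2$ norms and inner products. The area of a set $E$ is $|E|$, and $\av_E$ is the average over $E$. Scalars are identified with multiples of the identity matrix. For a square $Q$, the concentric square of three times the side is $3Q$. A function $u$ is $A$-harmonic if $\dv(A\nabla u)=0$ weakly. Constants $c,C>0$ may change from line to line and never depend on $d$ or $n$.

\section{Set-up}\label{sec:setup}

Let $\Omega\subset\R^2$ be the unit disc and $D=(-\frac12,\frac12)^2$. Fix $0<\alpha<1<\beta$. Let $\cS$ be the set of symmetric $2\times2$ matrices with eigenvalues in $[\alpha,\beta]$. Let $\M$ be the set of measurable maps $A:D\to\cS$, always extended by $1$ outside $D$. For $f\in H^{1/2}(\partial\Omega)$ let $u_A^f$ be the $A$-harmonic function in $\Omega$ with trace $f$. The Dirichlet-to-Neumann form is
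\[
\Lambda_A(f,g)=\int_\Omega A\nabla u_A^f\cdot\nabla u_A^g .
\]
We use $\Lambda_1$ as inner product on $H^{1/2}(\partial\Omega)/\R$, and write $\|\cdot\|$ for the operator norm of a bilinear form on this space. Testing the equations gives
\begin{equation}\label{eq:ident}
\begin{gathered}
(\Lambda_A-\Lambda_B)(f,g)=\int_D(A-B)\nabla u_A^f\cdot\nabla u_B^g,\\
\|\nabla(u_A^f-u_B^f)\|_{L^2(\Omega)}\le C\|(A-B)\nabla u_B^f\|_{L^2(\Omega)} .
\end{gathered}
\end{equation}
Hence, if $A=B$ outside a set $Q$,
\begin{equation}\label{eq:local}
|(\Lambda_A-\Lambda_B)(f,g)|\le C\|A-B\|_\infty\|\nabla u_B^f\|_{L^2(Q)}\|\nabla u_B^g\|_{L^2(Q)} .
\end{equation}

Let $e_1,e_2,\dots$ be the orthonormal trigonometric basis, ordered by frequency. The forward map is
\[
G(A)=\big((\Lambda_A-\Lambda_1)(e_j,e_k)\big)_{j,k\ge1}.
\]
Since $D$ lies in the disc of radius $2^{-1/2}$, \eqref{eq:local} gives the first of the bounds
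\begin{equation}\label{eq:G}
|G(A)_{jk}|\le C2^{-(j+k)/4},\qquad |G(A)-G(B)|^2\le C\|\Lambda_A-\Lambda_B\|,
\end{equation}
and the second follows from the first. As in \cite{AbN}, all matrix entries are observed:
\[
Y_n=G(\gamma_d)+n^{-1/2}\eta .
\]
Here the $\eta_{jk}$ are independent standard normal variables and $\gamma_d$ is the true conductivity.

\begin{assumptions}\label{as:prior}
\leavevmode
\begin{enumerate}
\item[(i)] $N$ is a power of two and $D$ is divided into $d=N^2$ equal square pixels. Under the prior $\Pi^N$ the conductivity $a$ is scalar and constant on pixels. Its values are independent, with a fixed density $\pi\in C^1([\alpha,\beta])$ such that $\min\pi>0$.
\item[(ii)] $d\to\infty$, and $1\le n=n(d)\le d^s$ for some fixed $s<\infty$.
\end{enumerate}
\end{assumptions}

The posterior is
\[
\Pi_n(da)\propto\exp\Big(n\langle Y_n,G(a)\rangle-\frac n2|G(a)|^2\Big)\Pi^N(da).
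\]

Samples oscillate from pixel to pixel, so it would be unreasonable to measure their error in an $L^p$ norm. We give $\M$ the topology of \emph{H-convergence}: $A_k\to A$ if, for every source in $H^{-1}(D)$, the solutions of the Dirichlet problems converge weakly in $H^1_0(D)$. This topology is compact and metrisable, and it is weaker than that of $L^1$. It compares conductivities only through their effective behaviour. We fix a metric $\rho$ for it.

By Lemmas \ref{lem:ldp} and \ref{lem:I} below, the priors satisfy a large deviation principle on $\M$ with speed $d$ and a rate function
\[
J(A)=\int_DI(A(x))\,dx .
\]
We write $\iota$ for the restriction of $I$ to scalars. On $(\alpha,\beta)$ it is finite and continuous. It vanishes at the effective conductivity $\bar\gamma$ of the prior and is strictly monotone on each side of $\bar\gamma$.

\begin{assumptions}\label{as:truth}
The $\gamma_d\in\M$ are scalar and $\|\gamma_d-\gamma_0\|_\infty\to0$, where $\gamma_0$ satisfies one of the following.
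\begin{enumerate}
\item[(T1)] On $D$ it agrees with a nonconstant continuous function $\overline D\to(\alpha,\beta)$.
\item[(T2)] It equals a constant $\gamma_{\rm in}\in(\alpha,\beta)$ on $D_0=(-\frac14,\frac14)^2$ and $1$ elsewhere, and $\iota(\gamma_{\rm in})\ne\iota(1)$.
\end{enumerate}
\end{assumptions}

\begin{rem}
One may take $\gamma_d=\gamma_0$. One may also take for $\gamma_d$ the pixel averages of $\gamma_0$, and then the model is well specified. In case (T2) the truth $\gamma_0$ itself lies in every model with $N\ge4$. The last condition in (T2) excludes $\gamma_{\rm in}=1$ and at most one other value.
\end{rem}

For a quasiconformal homeomorphism $\Phi$ of $\Omega$ that fixes $\partial\Omega$ pointwise, put
\[
\Phi_*\gamma=\Big(\gamma\,\frac{D\Phi\,D\Phi^T}{\det D\Phi}\Big)\circ\Phi^{-1}.
\]
A change of variables gives $u^f_{\Phi_*\gamma}=u^f_\gamma\circ\Phi^{-1}$ and $\Lambda_{\Phi_*\gamma}=\Lambda_\gamma$. Denoting the eigenvalues of $M$ by $\lambda_1\le\lambda_2$, let
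\[
\cO=\{M\in\cS:\ \lambda_1(\lambda_2-\lambda_1)<(\lambda_1-\alpha)(\beta-\lambda_1)\}.
\]
This is an open set of symmetric matrices containing the scalars in $(\alpha,\beta)$. Let $\cR$ consist of the $A\in\M$ which, on each square of some dyadic partition of $D$, agree with a continuous $\cO$-valued function on the closed square. Define
\begin{gather*}
J_*=\inf\big\{J(\Phi_*\gamma_0):\ \Phi\text{ a diffeomorphism},\ \Phi-\mathrm{id}\in C_c^\infty(D),\ \Phi_*\gamma_0\in\cR\big\},\\
\K=\{A\in\M:\ \Lambda_A=\Lambda_{\gamma_0},\ J(A)\le J_*\}.
\end{gather*}
The set $\K$ is compact and nonempty, and it depends only on $\gamma_0$ and $\pi$. We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:prior} and \ref{as:truth} hold. Then $\Delta:=J(\gamma_0)-J_*$ is strictly positive, and the following statements hold.
\begin{enumerate}
\item[(i)] There are a neighbourhood $V$ of $\gamma_0$ in $\M$ and $c>0$, depending only on $\gamma_0$ and $\pi$, such that $\Pi_n(V)\le e^{-cd}$ with probability tending to one.
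\item[(ii)] Suppose also that $n/d\to\infty$. For every open $V\supset\K$ there is $c>0$ such that $\Pi_n(V)\ge1-e^{-cd}$ with probability tending to one.
\item[(iii)] Every $A\in\K$ equals $\Phi_*\gamma_0$ for a quasiconformal $\Phi\ne\mathrm{id}$ which is the identity outside $D$. It is anisotropic on a set of positive area. Its scalar part is $\sqrt{\det A}=\gamma_0\circ\Phi^{-1}$, and
\begin{equation}\label{eq:hist}
\int_D\iota(\gamma_0\circ\Phi^{-1})\le\int_D\iota(\gamma_0)-\Delta .
\end{equation}
\end{enumerate}
\end{thm}

By \eqref{eq:hist}, the reconstructed image is not even a rearrangement of the truth. The error is visible in quantities computed directly from a posterior sample. For a square $Q\subset D$ let $A^Q\in\M$ be the restriction of $A$ to $Q$, rescaled to $D$. Let $\hom(B)\in\cS$ be the homogenised matrix of the periodic extension of $B\in\M$. For $m$ a power of two, divide $D$ into $m^2$ equal squares and define the coarse-grained image
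\[
A^{[m]}=\sqrt{\det\hom(A^Q)}\quad\text{on each square }Q .
\]
Finally, let $U_A=(u_A^{x_1},u_A^{x_2})$ be the interior voltages produced by linear boundary data.

\begin{cor}\label{cor:main}
Let Assumptions \ref{as:prior} and \ref{as:truth} hold. There are $c>0$ and $0\le\psi\in C_c^\infty(D)$, depending only on $\gamma_0$ and $\pi$, with the following properties.
\begin{enumerate}
\item[(i)] For every fixed $m$, $\Pi_n(\|a^{[m]}-\gamma_0\|_{L^1(D)}>c)\to1$ in probability.
\item[(ii)] If $n/d\to\infty$, then in probability
\[
\Pi_n\Big(\|U_a-U_{\gamma_d}\|_{L^2(\Omega)}>c\ \text{ and }\ \int\psi a>\int\psi\gamma_d+c\Big)\to1 .
\]
In particular the posterior mean does not converge to $\gamma_0$ in the sense of distributions, and the equal-tailed credible intervals for $\int\psi a$, at any fixed level, have coverage tending to zero.
\end{enumerate}
\end{cor}

\begin{rem}
The data do contain the missing information. The map $G$ is injective on scalar conductivities \cite{AP}. Therefore maximum likelihood over any $L^1$-compact class of scalars containing $\gamma_0$ is consistent as $n\to\infty$. For the same reason, in case (T2) with $\gamma_d=\gamma_0$, the posterior is consistent for each fixed $N\ge4$, and hence also when $n(d)$ grows fast enough. Theorem \ref{thm:main} shows that no polynomial growth is fast enough. We do not locate the threshold, and we do not identify the deformations $\Phi$ beyond (iii).
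\end{rem}

\section{Proof of the Main Result}\label{sec:proof}

We use the following standard facts. See \cite[Chapter 1]{All} and \cite{JKO} for (H1)--(H5), and \cite{Mey} and \cite[Chapter 16]{AIM} for (H6).
\begin{enumerate}
\item[(H1)] H-convergence is compact on every bounded open set and commutes with similarities. It is local: it holds on an open set if and only if it holds on each of finitely many open subsets covering that set up to a null set.
\item[(H2)] Let $A_k\to A$, let $u_k\rightharpoonup u$ and $v_k\rightharpoonup v$ in $H^1$, and let $\dv(A_k\nabla u_k)\to0$ in $H^{-1}$. Then $A_k\nabla u_k\rightharpoonup A\nabla u$ in $L^2$, and $A_k\nabla u_k\cdot\nabla v_k\to A\nabla u\cdot\nabla v$ as distributions. Consequently the solutions and fluxes of Dirichlet, Neumann and periodic problems depend weakly continuously on the coefficient. In particular $\hom$, $A\mapsto U_A\in L^2$ and, by \eqref{eq:G}, $G:\M\to\ell^2$ are continuous.
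\item[(H3)] If $A_k\to A$ and $\theta_k\to\theta$ uniformly, where $\theta$ is a smooth scalar function with $|\theta|\le\frac12$, then $(1+\theta_k)A_k\to(1+\theta)A$.
\item[(H4)] The periodic extension of $B\in\M$ satisfies $B(m\,\cdot)\to\hom(B)$ as $m\to\infty$. Fine layers of two matrices converge to a constant matrix, their laminate. In orthonormal coordinates whose first axis is normal to the layers, it is obtained by averaging
\[
\Theta(M)=(1/M_{11},\ M_{12}/M_{11},\ M_{22}-M_{12}^2/M_{11}).
\]
\item[(H5)] If the pixel values are independent with any common law on $[\alpha,\beta]$, then $a$ converges in probability to a constant. This constant is a scalar, by symmetry, and lies in the convex hull of the support of the law.
\item[(H6)] There is $r>1$, depending only on $\alpha,\beta$, such that
\[
(\av_Q|\nabla u|^{2r})^{1/r}\le C\av_{3Q}|\nabla u|^2
\]
for every $A$-harmonic $u$ in $3Q$. An $A$-harmonic function in a connected planar domain which is constant on an open subset is constant.
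\end{enumerate}

\subsection{Lemmas on the Prior}
In this subsection, sums over $Q$ run over the partition of $D$ into $m^2$ equal squares, with $m$ a power of two.

\begin{lem}\label{lem:glue}
For $M\in\cS$ and $\eps>0$ there is $\delta>0$ such that, for all $m$ and all $A\in\M$, the bound $m^{-2}\sum_Q\rho(A^Q,M)\le\delta$ implies $\rho(A,M)<\eps$.
\end{lem}

\begin{proof}
By compactness it is enough to show that $A=M$ whenever $A_k\to A$ and $m_k^{-2}\sum_Q\rho(A_k^Q,M)\to0$. For bounded $m_k$ this is (H1), so let $m_k\to\infty$.

Fix $p\in\R^2$. For $B\in\M$ let $w_B$ and $v_B$ be $B$-harmonic in $D$, the first with boundary values $p\cdot x$ and the second with conormal derivative $Mp\cdot\nu$. The function
\[
g(B)=\int_DB\nabla(w_B-v_B)\cdot\nabla(w_B-v_B)=\int_D(B\nabla w_B\cdot p+Mp\cdot\nabla v_B)-2Mp\cdot p
\]
is continuous on $\M$ and vanishes at $M$.

Solve both problems for $A_k$ in every $Q$. The Dirichlet solutions fit together to a function $w_k$, and $w_k\rightharpoonup p\cdot x$ in $H^1(D)$. The Neumann fluxes fit together to a divergence-free field $\sigma_k$ with mean $Mp$ on every $Q$, so $\sigma_k\rightharpoonup Mp$. Moreover
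\[
\|A_k\nabla w_k-\sigma_k\|_{L^2}^2\le Cm_k^{-2}\sum_Qg(A_k^Q)\to0 .
\]
Now (H2) gives $Ap=Mp$.
\end{proof}

\begin{lem}\label{lem:ldp}
Let the pixel values be independent with any common law on $[\alpha,\beta]$. There is a lower semicontinuous $I:\cS\to[0,\infty]$ such that $\Pi^N$ satisfies the large deviation principle on $\M$ with speed $N^2$ and lower semicontinuous rate function $J(A)=\int_DI(A)$.
\end{lem}

\begin{proof}
Let
\[
J^-(A)=\sup_{\eps>0}\liminf_N\big(-N^{-2}\log\Pi^N(\rho(a,A)<\eps)\big),
\]
and define $J^+\ge J^-$ in the same way with $\limsup$. Both are lower semicontinuous. Since $\M$ is compact, it suffices to prove $J^+(A)\le\int I(A)\le J^-(A)$; see \cite[Theorem 4.1.11]{DZ}.

For constant $M$, Lemma \ref{lem:glue} and independence give
\[
\Pi^{mL}(\rho(a,M)<\eps)\ge\Pi^L(\rho(a,M)<\delta)^{m^2}
\]
for all $m$ and $L$. Hence $J^+(M)=J^-(M)$, and we call this value $I(M)$.

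By (H1), $A\mapsto(A^Q)_Q$ is a homeomorphism of $\M$ onto $\M^{m^2}$. It carries $\Pi^{mL}$ to a product of copies of $\Pi^L$. Therefore
\begin{equation}\label{eq:add}
J^-(A)\ge m^{-2}\sum_QJ^-(A^Q),\qquad J^+(A)\le m^{-2}\sum_QJ^+(A^Q).
\end{equation}
At a Lebesgue point $x$ we have $A^Q\to A(x)$ in $L^1$ as $Q$ shrinks to $x$. The first inequality, lower semicontinuity and Fatou's lemma give $J^-(A)\ge\int I(A)$.

Suppose now that $I\circ A\in L^1$. For $y\in D$ let $A_{m,y}$ equal $A^Q(y)$ on each $Q$. The average over $y$ of
\[
\|A_{m,y}-A\|_{L^1}+\|I\circ A_{m,y}-I\circ A\|_{L^1}
\]
tends to zero, so this quantity tends to zero along some points $y_m$. By \eqref{eq:add}, $J^+(A_{m,y_m})\le\int I(A_{m,y_m})$. Lower semicontinuity gives $J^+(A)\le\int I(A)$.
\end{proof}

From now on the law of a pixel is $\pi$, and $\bar\gamma$ is its limit in (H5). Let $M^\perp$ be the conjugate of $M$ by a quarter turn.

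\begin{lem}\label{lem:I}
\leavevmode
\begin{enumerate}
\item[(i)] $I(\hom(B))\le J(B)$ for $B\in\M$, and $\hom(a)$ satisfies the large deviation principle with rate function $I$.
\item[(ii)] $I\circ\Theta^{-1}$ is convex, $I(M^\perp)=I(M)$, and $\iota(\sqrt{\det M})\le I(M)$.
\item[(iii)] $I$ is finite and locally Lipschitz on $\cO$. For $M\in\cO$ there are $[\alpha',\beta']\subset(\alpha,\beta)$ and $C_1$ such that, for every $\delta>0$ and all large $N$,
\[
\Pi^N\big(\alpha'\le a\le\beta'\text{ on }D,\ \rho(a,M)<\delta\big)\ge e^{-C_1N^2}.
\]
\item[(iv)] $I$ vanishes exactly at $\bar\gamma$. On $(\alpha,\beta)$, $\iota$ is strictly monotone on each side of $\bar\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $J(B(m\,\cdot))=J(B)$, so the inequality follows from (H4) and lower semicontinuity. It is an equality for constant $B$, and the contraction principle gives the second claim.

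(ii) By the same argument, a laminate of $M_1$ and $M_2$ in proportions $t$ and $1-t$ has $I\le tI(M_1)+(1-t)I(M_2)$. This gives the convexity. The prior is invariant under quarter turns, so $I(M^\perp)=I(M)$. Laminate $M$ and $M^\perp$ with normal the first eigenvector of $M$. The eigenvalues of the result are $\mu=t\lambda_2+(1-t)\lambda_1$ and $\lambda_1\lambda_2/\mu$. For a suitable $t$ both equal $\sqrt{\det M}$.

(iii) Let $\gamma\in(\alpha,\beta)$, and let $\kappa\in[1-\eps,1+\eps]$ be the limit in (H5) for the uniform law on $[1-\eps,1+\eps]$. The uniform law on $(\gamma/\kappa)[1-\eps,1+\eps]$ has limit $\gamma$. For small $\eps$ its density is at most a constant times $\pi$. Hence $\iota(\gamma)<\infty$.

For $M\in\cO$ choose $\alpha<t_1\le\lambda_1\le t_2<\beta$ with
\[
(\lambda_1-t_1)(t_2-\lambda_1)=\lambda_1(\lambda_2-\lambda_1).
\]
The mixture of $t_1$ and $t_2$ with harmonic mean $\lambda_1$ has arithmetic mean $\lambda_2$. So $M$ is a laminate of $t_1$ and $t_2$, and $I(M)<\infty$. Since $\Theta$ is a diffeomorphism on positive definite matrices, convexity gives the Lipschitz property. For the last claim, choose $\alpha<\alpha'<t_1$ and $t_2<\beta'<\beta$, and apply the same reasoning to $\pi$ conditioned on $[\alpha',\beta']$.

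(iv) By (H5), $I(\bar\gamma)=0$. Given $\eps$, take $\delta$ from Lemma \ref{lem:glue} with $M=\bar\gamma$. Fix $L$ so large that $\rho(a,\bar\gamma)$ has mean below $\delta/2$ under $\Pi^L$. Hoeffding's inequality gives $\Pi^{mL}(\rho(a,\bar\gamma)\ge\eps)\le e^{-cm^2}$. Thus $I>0$ away from $\bar\gamma$.

Let $\gamma\in(\alpha,\beta)$ differ from $\bar\gamma$. Let $B_t$ equal $\bar\gamma$ on the centred square of area $t$ and $\gamma$ on the rest of $D$. By symmetry $\hom(B_t)$ is a scalar. It moves continuously from $\gamma$ to $\bar\gamma$ as $t$ goes from $0$ to $1$. By (i), $\iota(\hom(B_t))\le(1-t)\iota(\gamma)<\iota(\gamma)$ for $t>0$.
\end{proof}

\subsection{Lemmas on the Cost of Anisotropy}
We next show that $I$ has no corners. Rescale the pixels to unit size and regard $a$ as a function on the torus of side $N$. Let $w=(w_1,w_2)$ have $a$-harmonic components, with $w(x)-x$ periodic. For a pixel $z$ put
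\[
\Gamma_z(a)=\Big(\int_z\nabla w_j\cdot\nabla w_k\Big)_{j,k=1,2}.
\]
The averages over the torus satisfy $\av\det Dw=1$ and, by (H6), $\av|Dw|^{2r}\le C$. The periodic version of \eqref{eq:ident} gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\Big|\hom(a')-\hom(a)-N^{-2}\sum_z(a'_z-a_z)\Gamma_z(a)\Big|\le C\|a'-a\|_\infty^2,\\
N^{-2}\sum_z|\Gamma_z(a')-\Gamma_z(a)|\le C\|a'-a\|_\infty .
\end{gathered}
\end{equation}
We need the matrices $\Gamma_z$ to span all symmetric matrices in a quantitative way.

Let $R$ be a multiple of three. A \emph{block} is one of the $N^2$ squares of $R\times R$ pixels on the torus. A block $Q$ is \emph{$\kappa$-regular} if
\[
\av_{3Q}|Dw|^2\le\kappa,\qquad\av_Q|\nabla(p\cdot w)|^2\ge1/\kappa\quad\text{for all unit }p\in\R^2 .
\]
Fix distinct $\sigma_1,\sigma_2\in(\alpha,\beta)$. Let $\sigma$ equal $\sigma_1$ on $D/3$ and $\sigma_2$ on the rest of $D$. A block is \emph{marked} if $a$ differs on it by at most $1/R$ from the rescaled copy of $\sigma$.

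\begin{lem}\label{lem:blocks}
There are $\kappa_0,\kappa_1,c_0>0$ and $R$ such that the following hold for all $N>3R$ and all pixel conductivities $a,a'$.
\begin{enumerate}
\item[(i)] At least $c_0N^2$ blocks are $\kappa_0$-regular.
\item[(ii)] If $Q$ is $\kappa_0$-regular for $a$, and $a'=a$ outside $Q$, then $Q$ is $\kappa_1$-regular for $a'$ and $|\hom(a')-\hom(a)|\le CR^2N^{-2}$.
\item[(iii)] If $Q$ is marked and $\kappa_1$-regular, then for every symmetric $S$ with $|S|=1$ some pixel $z\subset Q$ has $|\langle S,\Gamma_z\rangle|\ge1/R$.
\end{enumerate}
\end{lem}

\begin{proof}
The constants in (i) and (ii) will not depend on $R$.

(i) Put $X_Q=\av_{3Q}|Dw|^2$ and $Y_Q=\av_Q\det Dw\le9X_Q$. Over all blocks, $Y_Q$ has mean $1$ and $X_Q^r$ has bounded mean. Choose $T$ so that $9X_Q\mathbf 1_{X_Q>T}$ has mean at most $\frac14$. Then a fraction at least $1/(36T)$ of the blocks has $Y_Q\ge\frac12$ and $X_Q\le T$. On such a block, the bound $|\det Dw|\le|\nabla(p\cdot w)||Dw|$ gives $\av_Q|\nabla(p\cdot w)|^2\ge1/(36T)$.

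(ii) Let $w'$ correspond to $a'$. The $L^2$ norm of $\nabla(p\cdot w-p\cdot w')$ on the torus is bounded both by $C\|\nabla(p\cdot w)\|_{L^2(Q)}$ and by $C\|\nabla(p\cdot w')\|_{L^2(Q)}$. This gives the regularity. Also
\[
N^2|\hom(a')-\hom(a)|\le C\|Dw\|_{L^2(Q)}\|Dw'\|_{L^2(Q)}\le CR^2 .
\]

(iii) Suppose this fails along a sequence $R\to\infty$, with matrices $S_R\to S$. Rescale $Q$ to $D$, divide $w$ by $R$ and subtract its mean. Along a subsequence the resulting maps converge weakly in $H^1(3D)$, to a limit which we again call $w$. On $D$ the coefficients converge uniformly to $\sigma$. So $w$ is $\sigma$-harmonic there, and Caccioppoli's inequality gives strong convergence in $H^1_{\rm loc}(D)$. By (H6) the convergence is strong in $H^1(D)$. Hence $p\cdot w$ is nonconstant in $D$ for all $p\ne0$, and
\[
\sum_{j,k}S_{jk}\nabla w_j\cdot\nabla w_k=0\quad\text{in }D .
\]
This is impossible if $S$ is semidefinite. Otherwise $S=pq^T+qp^T$ with $p,q\neq0$. Then $u=p\cdot w$ and $v=q\cdot w$ are $\sigma$-harmonic, and $\nabla u\cdot\nabla v=0$.

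In each of the two connected phases, $u$ and $v$ are harmonic, and nonconstant by (H6). The meromorphic function $(\partial_1v-i\partial_2v)/(\partial_1u-i\partial_2u)$ is purely imaginary there, hence constant. So $\nabla v=c_j\nabla^\perp u$ in phase $j$, with real $c_j\ne0$.

Both functions are continuous, and smooth up to the open sides of $D/3$ from either phase. The tangential derivative of $u$ does not vanish identically on these sides, since $u$ is nonconstant in $D/3$. This derivative is continuous across the sides, and so is the normal flux of $v$. Therefore $\sigma_1c_1=\sigma_2c_2$. Exchanging $u$ and $v$ gives $\sigma_1/c_1=\sigma_2/c_2$. Thus $\sigma_1=\sigma_2$, a contradiction.
\end{proof}

\begin{lem}\label{lem:diff}
$I$ is differentiable on $\cO$. At a scalar, its derivative vanishes on trace-free matrices.
\end{lem}

\begin{proof}
The second claim follows from the first, because $(\gamma+S)^\perp=\gamma-S$ for trace-free $S$. Fix $M\in\cO$.

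\emph{Step 1: a tilted prior.} Since $I\ge0$ is Lipschitz near $M$, there is $K$ such that $I(M')+K|M'-M|>I(M)$ for all $M'\ne M$. Define the probability measure
\[
\mu_N(da)\propto\exp\big(-KN^2|\hom(a)-M|\big)\Pi^N(da).
\]
By Lemma \ref{lem:I}(i) and Varadhan's lemma, the normalising constant is $e^{-N^2(I(M)+o(1))}$, and $\hom(a)\to M$ in $\mu_N$-probability. For all events $E$,
\begin{equation}\label{eq:tilt}
\Pi^N(E)\ge e^{-N^2(I(M)+o(1))}\mu_N(E).
\end{equation}

Fix a block $Q$ and condition on the values outside $Q$. Suppose that some choice of the values inside makes $Q$ $\kappa_0$-regular. By Lemma \ref{lem:blocks}(ii), every choice then makes it $\kappa_1$-regular, and the conditional law has density at least $e^{-CKR^2}$ with respect to the prior. Hence
\[
\mu_N(Q\text{ is marked and }\kappa_1\text{-regular})\ge c\,\mu_N(Q\text{ is }\kappa_0\text{-regular}).
\]
Sum over $Q$ and use Lemma \ref{lem:blocks}(i). With $\mu_N$-probability bounded below, a fixed positive fraction of the blocks is marked and $\kappa_1$-regular. Each pixel belongs to $R^2$ blocks, and $|\Gamma_z|\le9\kappa_1R^2$ in a $\kappa_1$-regular block. So Lemma \ref{lem:blocks}(iii) gives $c_1>0$ such that, with $\mu_N$-probability at least $c_1$,
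\begin{equation}\label{eq:span}
\#\Big\{z:\ \frac{\langle S,\Gamma_z\rangle^2}{1+|\Gamma_z|}\ge c_1\Big\}\ge c_1N^2\quad\text{for all symmetric }S\text{ with }|S|=1 .
\end{equation}

\emph{Step 2: a family of bijections.} Divide $[\alpha,\beta]$ into equal intervals of length $h$, called bins. On each bin let $\phi$ be the rescaled copy of the function $t(1-t)$ on $[0,1]$. The prior probability that $\phi(a_z)<\tau$ is at most $C\tau$, uniformly in $h$. So the prior probability that this happens for at least $c_1N^2/2$ pixels is at most $2^{N^2}(C\tau)^{c_1N^2/2}$. Fix $\tau$, independently of $h$, so that this is below $e^{-(I(M)+1)N^2}$. By \eqref{eq:tilt}, that event has $\mu_N$-probability tending to zero.

Combining this with \eqref{eq:tilt} and \eqref{eq:span}, we obtain sets $E_N$ with
\begin{equation}\label{eq:EN}
\Pi^N(E_N)\ge e^{-N^2(I(M)+o(1))}
\end{equation}
on which $\hom(a)\to M$ uniformly and
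\begin{equation}\label{eq:coerc}
N^{-2}\sum_z\phi(a_z)\frac{\langle S,\Gamma_z(a)\rangle^2}{1+|\Gamma_z(a)|}\ge c_2|S|^2\quad\text{for all symmetric }S .
\end{equation}
Here $c_2>0$ does not depend on $h$.

Let $\hat a$ be obtained from $a$ by replacing each value by the centre of its bin. Put
\[
m_z=\frac{\Gamma_z(\hat a)}{1+|\Gamma_z(\hat a)|},\qquad a^S_z=a_z+\phi(a_z)\langle S,m_z\rangle .
\]
On each product of bins the $m_z$ are constant. So for $|S|<h/2$ the map $a\mapsto a^S$ is a diffeomorphism of each such product onto itself. By \eqref{eq:taylor},
\[
\hom(a^S)=\hom(a)+\cL_aS+O(|S|^2),\qquad\cL_aS=N^{-2}\sum_z\phi(a_z)\langle S,m_z\rangle\Gamma_z(a).
\]
Note that
\[
|\Gamma_z(a)|\,\Big|m_z-\frac{\Gamma_z(a)}{1+|\Gamma_z(a)|}\Big|\le2|\Gamma_z(\hat a)-\Gamma_z(a)| .
\]
Thus \eqref{eq:taylor} and \eqref{eq:coerc} give $\langle S,\cL_aS\rangle\ge(c_2-Ch)|S|^2$ on $E_N$. Fix $h$ with $Ch\le c_2/2$.

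\emph{Step 3: change of variables.} The prior probability of the image of a set under $a\mapsto a^S$ is the $\Pi^N$-integral over that set of
\[
\prod_z\frac{\pi(a_z^S)}{\pi(a_z)}\big(1+\phi'(a_z)\langle S,m_z\rangle\big)=\exp\Big(N^2\big(\langle\Xi_a,S\rangle+o(|S|)\big)\Big).
\]
Since $\log\pi\in C^1$, the matrices $\Xi_a$ are bounded and the error term is uniform in $a$ and $N$.

The pairs $(\cL_a,\Xi_a)$ lie in a bounded subset of a fixed finite-dimensional space. Cover it by $N^C$ sets of diameter $1/N$, keep the most probable of the corresponding parts of $E_N$, and pass to a subsequence. This preserves \eqref{eq:EN}, and now $(\cL_a,\Xi_a)$ converges uniformly on $E_N$ to some $(\cL,\Xi)$, with $\cL$ invertible.

On the image of $E_N$, the homogenised matrix lies within $C|S|^2+o(1)$ of $M+\cL S$. The large deviation upper bound and the Lipschitz property therefore give
\[
I(M+\cL S)\le I(M)-\langle\Xi,S\rangle+o(|S|)\quad\text{as }S\to0 .
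\]
So $I\circ\Theta^{-1}$ is bounded above, to first order at $\Theta(M)$, by an affine function. Being convex and finite nearby, it also has a subgradient there. Hence it is differentiable there.
\end{proof}

\begin{lem}\label{lem:gap}
Under Assumptions \ref{as:truth}, $J_*<J(\gamma_0)$.
\end{lem}

\begin{proof}
Let $v\in C_c^\infty(D;\R^2)$ and $\Phi_t=\mathrm{id}+tv$. The matrix $S=Dv+Dv^T-\dv v$ is trace-free. By a change of variables, Lemma \ref{lem:diff} and dominated convergence,
\begin{align*}
J((\Phi_t)_*\gamma_0)&=\int_DI\big(\gamma_0(1+tS+O(t^2))\big)\big(1+t\dv v+O(t^2)\big)\\
&=J(\gamma_0)+t\int_D\iota(\gamma_0)\dv v+o(t).
\end{align*}

In case (T1), $\iota\circ\gamma_0$ is nonconstant by Lemma \ref{lem:I}(iv). So the last integral is negative for some $v$, and $(\Phi_t)_*\gamma_0\in\cR$ for small $t$.

In case (T2), take $v(x)=\pm x$ near $\overline{D_0}$. The integral equals $\pm2|D_0|(\iota(\gamma_{\rm in})-\iota(1))$, which is negative for one of the signs. If $t$ is a small power of $\frac12$, then $\Phi_t(D_0)=(1\pm t)D_0$ is a union of dyadic squares up to a null set. So again $(\Phi_t)_*\gamma_0\in\cR$.
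\end{proof}

\subsection{Lemmas on Fitting the Data}
The large deviation principle concerns neighbourhoods of fixed size, whereas the data have accuracy $n^{-1/2}$. To close this gap we replace a given conductivity by pixels one small square at a time. We arrange that each replacement is almost invisible from the boundary.

For a $b$-harmonic function $u$, write $\cE(u,E)=\int_Eb\nabla u\cdot\nabla u$. The first lemma will show that only boundedly many solutions matter in a small square.

\begin{lem}\label{lem:doubling}
For every $k$ there are $C_k,\ell_0>0$ with the following property. Let $b\in\M$, let $u$ be $b$-harmonic in $\Omega$, and let $Q\subset D$ be a square of side $\ell\le\ell_0$. If $\cE(u,Q)\ge\ell^k\cE(u,\Omega)$, then $\cE(u,3Q)\le C_k\cE(u,Q)$.
\end{lem}

\begin{proof}
Assume that $u$ is nonconstant, and let $v$ be its stream function. Then $u+iv$ is $K$-quasiregular with $K=K(\alpha,\beta)$, and its Jacobian is $b\nabla u\cdot\nabla u$. By Sto\"ilow factorisation \cite[Section 5.5]{AIM}, $u+iv=F\circ\chi$ with $F$ holomorphic and $\chi$ a $K$-quasiconformal homeomorphism of the plane. Thus $\cE(u,E)=\int_{\chi(E)}|F'|^2$.

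Let $x$ be the centre of $Q$. Let $r_1$ and $r_2$ be the minima of $|\chi(y)-\chi(x)|$ over $|y-x|=\ell/2$ and over $|y-x|=1/4$. By quasisymmetry \cite[Section 3.10]{AIM}, there is $C_0=C_0(K)>1$ such that $\chi(3Q)$ lies in the disc of radius $C_0r_1$ about $\chi(x)$, and $r_1\le C_0\ell^{1/K}r_2$.

For $r\le r_2$, let $\varphi(r)$ be the integral of $|F'|^2$ over the disc of radius $r$ about $\chi(x)$. This is a power series in $r$ with nonnegative coefficients, so $\log\varphi$ is convex in $\log r$. Also
\[
\varphi(r_1)\le\cE(u,Q)\le\cE(u,3Q)\le\varphi(C_0r_1),\qquad\varphi(r_2)\le\cE(u,\Omega).
\]
For small $\ell$ it follows that
\[
\frac{\log\big(\cE(u,3Q)/\cE(u,Q)\big)}{\log C_0}\le\frac{\log\big(\varphi(r_2)/\varphi(C_0r_1)\big)}{\log\big(r_2/(C_0r_1)\big)}\le2Kk .\qedhere
\]
\end{proof}

The next lemma supplies the corrections. Let $b:\R^2\to\cS$ be measurable and equal to a constant $M$ on a disc $U$. Let $u_1,\dots,u_r\in H^1(U)$ be $M$-harmonic and linearly independent modulo constants. For $\theta\in C_c^\infty(U)$ with $|\theta|\le\frac12$, let $z_i^\theta$ solve
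\begin{equation}\label{eq:z}
\dv\big((1+\theta)b\nabla z_i^\theta+\theta M\nabla u_i\big)=0\ \text{ in }\R^2,\qquad\nabla z_i^\theta\in L^2(\R^2).
\end{equation}
The solution is unique up to a constant. Define the symmetric $r\times r$ matrix
\[
T(\theta)_{ij}=\int\theta M\nabla(u_i+z_i^\theta)\cdot\nabla u_j .
\]

\begin{lem}\label{lem:control}
For every $\eps\in(0,\frac12)$ there are $\kappa>0$ and a compact subset $\cB$ of a finite-dimensional subspace of $C_c^\infty(U)$ with the following properties. Every $\theta\in\cB$ has $\|\theta\|_\infty\le\eps$. Every continuous map from $\cB$ to symmetric matrices which is uniformly within $\kappa$ of $T$ has a zero.
\end{lem}

\begin{proof}
After a linear change of variables, a multiplication of $b$ by a constant and a shrinking of $U$, we may assume $M=1$. Let $\zeta_i$ be the finite-energy solution of $\dv(b\nabla\zeta_i+\theta\nabla u_i)=0$. Then $T=T_1+T_2+O(\|\theta\|_\infty^3)$, where
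\[
T_1(\theta)_{ij}=\int\theta\nabla u_i\cdot\nabla u_j,\qquad T_2(\theta)_{ij}=\int\theta\nabla\zeta_i\cdot\nabla u_j
\]
are respectively linear and quadratic in $\theta$. Let $Z$ be the orthogonal complement of the range of $T_1$ among symmetric matrices.

\emph{Step 1: for $0\ne\lambda\in Z$, the form $\langle\lambda,T_2\rangle$ is positive definite on subspaces of arbitrarily large dimension.}
We use complex notation. The functions $F_j=\partial_1u_j-i\partial_2u_j$ are holomorphic and linearly independent over $\R$. Since $\lambda\in Z$, we have $\sum\lambda_{jk}F_j\overline{F_k}=0$ in $U$. By polarisation, $\sum\lambda_{jk}F_j(x)\overline{F_k(y)}=0$ on $U\times U$.

The function $h(x,y)=\sum\lambda_{jk}F_j(x)F_k(y)$ cannot vanish identically as well. If it did, we could replace $F_k(y)$ by its real or imaginary part, and two applications of linear independence would give $\lambda=0$. Hence there is a least $p\ge0$ for which
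\[
h_p=\sum\lambda_{jk}F_jF_k^{(p)}\not\equiv0 .
\]
It is the order of vanishing of $h$ on the diagonal. As $h$ is symmetric, $p$ is even.

Let $\zeta_k^0$ be defined like $\zeta_k$, but with $b=1$ on the whole plane. Let $\mathcal C$ be the Fourier multiplier with symbol $\xi/\bar\xi$, where $\xi=\xi_1+i\xi_2$. From $\dv(\theta\nabla u_k)=\bar\partial(\theta F_k)+\partial(\theta\overline{F_k})$ we get
\[
2\bar\partial\zeta_k^0=-\tfrac12\big(\theta\overline{F_k}+\mathcal C(\theta F_k)\big).
\]
Consequently
\[
\sum\lambda_{jk}\int\theta\nabla\zeta_k^0\cdot\nabla u_j=-\frac12\re\int\theta P\theta,\qquad P\theta=\sum\lambda_{jk}F_j\,\mathcal C(F_k\theta).
\]
The operator $P$ is a classical pseudodifferential operator on $U$. Since the $F_k$ are holomorphic, the composition formula gives its symbol as
\[
\sum_{l\ge0}\frac{(-2i)^l}{l!}\,\partial_{\bar\xi}^l\big(\xi/\bar\xi\big)\,h_l(x)=\sum_{l\ge p}(2i)^l\,\xi\,\bar\xi^{-1-l}h_l(x).
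\]
The leading term, which we call $s_p(x,\xi)$, is even in $\xi$. Where $h_p(x)\ne0$, its real part takes both signs. Choose a unit vector $\xi$ and a disc $U'\Subset U$ on which $\re s_p(\cdot,\xi)<0$.

Take $\theta=\chi\cos(\tau\,\xi\cdot x)$ with real $\chi\in C_c^\infty(U')$, and let $\tau\to\infty$. The function $\zeta_k-\zeta_k^0$ is harmonic in $U$ with bounded energy, so all its derivatives are bounded on $U'$. Integration by parts shows that its contribution to $T_2(\theta)$ decays faster than any power of $\tau$. Therefore
\[
\tau^p\langle\lambda,T_2(\theta)\rangle\to-\frac14\int\chi^2\re s_p(x,\xi)\,dx .
\]
The limit is positive definite in $\chi$. Letting $\chi$ range over any finite-dimensional space proves the claim.

\emph{Step 2: a regular zero.} Let $q$ be the projection of $T_2$ to $Z$, restricted to $\ker T_1$, and let $q(\cdot,\cdot)$ be its symmetric bilinear form. Call $\theta$ and $\theta'$ orthogonal if $q(\theta,\theta')=0$. We claim that $q$ maps every subspace $X\subset\ker T_1$ of finite codimension onto $Z$.

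By Step 1, each form $\langle\lambda,q\rangle$ with $\lambda\ne0$ takes a positive value on $X$. By compactness of the unit sphere of $Z$, there is a finite set $V_1\subset X$ such that $q(V_1)$ generates $Z$ as a convex cone. Repeating this, choose such sets $V_1,\dots,V_{\dim Z}$, each orthogonal to all the previous ones.

B\'ar\'any's theorem for cones \cite{Bar} states that a vector which lies in the convex cones generated by each of $\dim Z$ subsets of $Z$ lies in a cone generated by one element from each. So every $y\in Z$ has the form $\sum t_jq(\theta_j)$ with $\theta_j\in V_j$ and $t_j\ge0$. This equals $q(\sum\sqrt{t_j}\,\theta_j)$, which proves the claim.

Let $(y_j)$ be a basis of $Z$. By the claim we can choose mutually orthogonal $\theta_j^\pm$ with $q(\theta_j^\pm)=\pm y_j$. Their sum $\theta_*$ satisfies $q(\theta_*)=0$ and $q(\theta_*,\theta_j^+)=y_j$. If $Z=0$, take $\theta_*=0$.

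\emph{Step 3: conclusion.} Let $X_1$ be a subspace that $T_1$ maps bijectively onto its range, and let $X_2$ be the span of the $\theta_j^+$. As $t\to0$,
\[
t^{-2}T\big(t^2\theta_1+t(\theta_*+\theta_2)\big)\to\Psi(\theta_1,\theta_2):=T_1(\theta_1)+T_2(\theta_*+\theta_2)
\]
locally uniformly on $X_1\times X_2$. By Step 2, $\Psi$ has a zero with $\theta_2=0$ at which its derivative is invertible. On a small closed ball around this zero, every continuous map close enough to $\Psi$ has a zero, by Brouwer's theorem. Fix $t$ small and let $\cB$ be the image of this ball under $(\theta_1,\theta_2)\mapsto t^2\theta_1+t(\theta_*+\theta_2)$.
\end{proof}

For $N=2^j$ put $\ell=2^{-\lfloor j/2\rfloor}$ and $L=N\ell$, so that $\ell^{-1}\le L\le2\ell^{-1}$. A \emph{cell} is a square of the partition of $D$ with side $\ell$. It contains $L^2$ pixels. Given $b\in\M$, a cell $Q$ and a conductivity $\omega$ on $L\times L$ pixels, let $b[Q,\omega]$ be obtained by placing $\omega$ in $Q$ and keeping $b$ elsewhere. It is important that the next lemma assumes nothing about $b$ outside $Q$.

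\begin{lem}\label{lem:step}
Let $\cO'\subset\cO$ be compact, $k\ge1$ and $\eps>0$. There is $\delta>0$ with the following property. If $\ell\le\delta$, $M\in\cO'$, $b\in\M$ and $\|b-M\|_{L^\infty(Q)}\le\delta$ on a cell $Q$, then
\[
\Pi^L\big\{\omega:\ \|\Lambda_{b[Q,\omega]}-\Lambda_b\|\le\ell^k\big\}\ge e^{-L^2(I(M)+\eps)} .
\]
\end{lem}

\begin{proof}
Suppose there is a sequence of counterexamples, indexed by $\nu$, with $\delta_\nu\to0$ and $M_\nu\to M$. Then $I(M_\nu)\to I(M)$. We pass to subsequences freely and often omit the index.

\emph{Step 1: reduction to finitely many equations.} Consider the Hilbert space of $b$-harmonic functions in $\Omega$ modulo constants, with squared norm $\cE(\cdot,\Omega)$. The form $\cE(\cdot,Q)$ defines a self-adjoint operator on it. Let $W$ be its spectral subspace for $[\ell^{2k+2},1]$.

Rescale $Q$ to $D$, which preserves energies, and normalise functions to have mean zero on $3D$. For $u\in W$, Lemma \ref{lem:doubling} and the inequalities of Caccioppoli and Poincar\'e give
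\begin{equation}\label{eq:W}
\|\nabla u\|_{L^2(3D)}\le C\|\nabla u\|_{L^2(D)}\le C\|u\|_{L^2(3D)}\le C\|\nabla u\|_{L^2(3D)} .
\end{equation}
By Rellich's theorem $\dim W$ is bounded, so we may assume that it equals a fixed $r$.

Take a basis $u_{\nu,1},\dots,u_{\nu,r}$ of $W$ which is orthonormal in $L^2(3D)$. We may assume that $u_{\nu,i}\rightharpoonup u_i$ in $H^1(3D)$. We may also assume that the rescaled $b_\nu$ H-converge on every bounded open set to some $b_\infty$. Then $b_\infty=M$ on $D$. The $u_i$ are $b_\infty$-harmonic, orthonormal and of mean zero in $3D$. By (H6) they are linearly independent modulo constants on every disc in $D$.

Let $T_\nu(\omega)$ be the matrix of the form $\Lambda_{b[Q,\omega]}-\Lambda_b$ on the traces of the $u_{\nu,i}$. Using \eqref{eq:W} on $W$, and \eqref{eq:local} for the terms involving $W^\perp$, we obtain
\begin{equation}\label{eq:reduce}
\|\Lambda_{b[Q,\omega]}-\Lambda_b\|\le C|T_\nu(\omega)|+C\ell^{k+1}.
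\end{equation}

\emph{Step 2: many approximate solutions.} Take $\alpha',\beta',C_1$ from Lemma \ref{lem:I}(iii), and put $C_2=\log(2\max\pi/\min\pi)$. Choose a square $D'$ in a dyadic partition of $D$ so fine that $(C_1+C_2)|D'|<\eps/2$. Apply Lemma \ref{lem:I}(iii) on $D'$ and the large deviation lower bound on the other squares. By (H1) and a diagonal argument, there are sets $E_\nu$ with
\[
\Pi^L(E_\nu)\ge e^{-L^2(I(M)+C_1|D'|+o(1))},\qquad\sup_{\omega\in E_\nu}\rho(\omega,M)\to0,
\]
whose members satisfy $\alpha'\le\omega\le\beta'$ on $D'$.

\emph{Step 3: correction.} Apply Lemma \ref{lem:control} to $b_\infty$, the $u_i$ and a disc $U\Subset D'$. Choose the bound on $\|\theta\|_\infty$ so small that $(1+\theta)[\alpha',\beta']\subset[\alpha,\beta]$. If $r=0$, take $\cB=\{0\}$. For $\theta\in\cB$, let $\omega^\theta$ be obtained by multiplying each pixel value of $\omega$ by the value of $1+\theta$ at the centre of that pixel. We claim that
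\begin{equation}\label{eq:unif}
\sup_{\omega\in E_\nu,\ \theta\in\cB}|T_\nu(\omega^\theta)-T(\theta)|\to0 .
\end{equation}

To see this, take $\omega_\nu\in E_\nu$ and $\theta_\nu\to\theta$ in $\cB$. Let $b'_\nu$ be the rescaled $b[Q,\omega_\nu^{\theta_\nu}]$. By (H1) and (H3), $b'_\nu\to(1+\theta)b_\infty$ on bounded open sets. Let $u'_{\nu,i}=u_{\nu,i}+z_{\nu,i}$ be the $b'_\nu$-harmonic function in the rescaled $\Omega$ with the same trace as $u_{\nu,i}$. By \eqref{eq:ident} and \eqref{eq:W}, $\nabla z_{\nu,i}$ is bounded in $L^2$.

The rescaled domains exhaust the plane. So, modulo constants, $z_{\nu,i}$ has a weak limit $z_i$ in $H^1_{\rm loc}(\R^2)$, of finite energy. Apply (H2) to $u'_{\nu,i}$ in $3D$ and to $z_{\nu,i}$ outside $\overline D$. This shows that $z_i$ solves \eqref{eq:z}. Take $\chi\in C_c^\infty(3D)$ equal to one on $D$. By \eqref{eq:ident} and (H2),
\[
T_\nu(\omega_\nu^{\theta_\nu})_{ij}=\int\chi\big(b'_\nu\nabla u'_{\nu,i}\cdot\nabla u_{\nu,j}-b_\nu\nabla u_{\nu,j}\cdot\nabla u'_{\nu,i}\big)\to T(\theta)_{ij}.
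\]
This proves \eqref{eq:unif}. By Lemma \ref{lem:control}, for large $\nu$ every $\omega\in E_\nu$ admits $\theta\in\cB$ with $T_\nu(\omega^\theta)=0$.

\emph{Step 4: counting.} Let $\mathcal G_\nu$ be the event in the statement. Take an $\ell^{k+1}$-net of $\cB$ in the uniform norm, with at most $\ell^{-C}$ points. By Step 3, \eqref{eq:reduce} and \eqref{eq:local}, for large $\nu$ every $\omega\in E_\nu$ has $\omega^\theta\in\mathcal G_\nu$ for some $\theta$ in the net.

For fixed $\theta$, the map $\omega\mapsto\omega^\theta$ is injective. It multiplies at most $|D'|L^2$ coordinates by constants that are at least $\frac12$, and fixes the others. Hence
\[
\Pi^L\{\omega\in E_\nu:\ \omega^\theta\in\mathcal G_\nu\}\le e^{C_2|D'|L^2}\Pi^L(\mathcal G_\nu).
\]
Sum over the net. Since $\log(1/\ell)=o(L^2)$, we get $\Pi^L(\mathcal G_\nu)\ge e^{-L^2(I(M)+\eps/2+o(1))}$. This contradicts the choice of the sequence.
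\end{proof}

\begin{lem}\label{lem:ball}
Let $A\in\cR$, and let $A_d\in\M$ satisfy $\|A_d-A\|_\infty\to0$. Then for every $k\geq 1$,
\[
\liminf_{d\to\infty}\frac1d\log\Pi^N\big(\|\Lambda_a-\Lambda_{A_d}\|\le d^{-k}\big)\ge-J(A).
\]
\end{lem}

\begin{proof}
Number the cells $Q_1,\dots,Q_{\ell^{-2}}$, with centres $x_j$. Let $b_j$ equal $a$ on the first $j$ cells and $A_d$ on the others. Fix $\eps>0$ and put $k'=4k+3$. For large $d$, Lemma \ref{lem:step} applies to $b_{j-1}$, $Q_j$ and $M=A(x_j)$, for every $j$ and every $a$. So, conditionally on the first $j-1$ cells, the event $\|\Lambda_{b_j}-\Lambda_{b_{j-1}}\|\le\ell^{k'}$ has probability at least $e^{-L^2(I(A(x_j))+\eps)}$.

All these events occur together with probability at least $e^{-d(J(A)+\eps+o(1))}$, by convergence of Riemann sums. In that case $\|\Lambda_a-\Lambda_{A_d}\|\le\ell^{4k+1}$. This is at most $d^{-k}$ for large $d$, because $\ell\le2d^{-1/4}$.
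\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:gap} gives $\Delta>0$. Put $g(a)=G(a)-G(\gamma_d)$. The posterior is proportional to $Z_n\,d\Pi^N$, where
\[
Z_n(a)=\exp\Big(\sqrt n\langle\eta,g(a)\rangle-\frac n2|g(a)|^2\Big),\qquad\mathbf EZ_n(a)=1 .
\]

We first bound the normalising constant from below. Let $\Phi$ be admissible in the definition of $J_*$. Then $A_d=\Phi_*\gamma_d$ converges uniformly to $\Phi_*\gamma_0$, lies in $\M$ for large $d$, and has $\Lambda_{A_d}=\Lambda_{\gamma_d}$. Let $E=\{|g|\le n^{-1/2}\}$. Apply Lemma \ref{lem:ball} with $k=s+1$, use \eqref{eq:G}, and take the infimum over $\Phi$. This gives $\Pi^N(E)\ge e^{-d(J_*+o(1))}$.

Let $\bar g$ be the prior mean of $g$ given $E$. Then $\sqrt n\langle\eta,\bar g\rangle$ is centred normal with variance at most one. By Jensen's inequality, for every $\eps>0$,
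\begin{equation}\label{eq:evidence}
\int Z_n\,d\Pi^N\ge\Pi^N(E)\exp\big(\sqrt n\langle\eta,\bar g\rangle-\tfrac12\big)\ge e^{-d(J_*+\eps)}
\end{equation}
with probability tending to one.

For closed $F\subset\M$, the expectation of $\int_FZ_n\,d\Pi^N$ is $\Pi^N(F)$. So Markov's inequality, the large deviation upper bound and \eqref{eq:evidence} show that, with probability tending to one,
\begin{equation}\label{eq:closed}
\Pi_n(F)\le e^{-cd}\quad\text{if }F\text{ is closed and }\inf_FJ>J_*+c .
\end{equation}

(i) By lower semicontinuity, $J\ge J_*+\Delta/2$ on a closed neighbourhood of $\gamma_0$. Apply \eqref{eq:closed}.

(ii) Let $F_\delta=\{A\notin V:|G(A)-G(\gamma_0)|\le2\delta\}$. The compact sets $F_\delta\cap\{J\le J_*\}$ decrease to $\K\setminus V=\emptyset$ as $\delta\to0$. So one of them is empty, and \eqref{eq:closed} applies to that $F_\delta$. On the rest of $\M\setminus V$ we have $|g|\ge\delta$ for large $d$. There \eqref{eq:G} gives
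\[
Z_n\le\exp\Big(C\sqrt n\sum_{j,k}2^{-(j+k)/4}|\eta_{jk}|-\frac{n\delta^2}2\Big).
\]
The sum is almost surely finite and $n/d\to\infty$. By \eqref{eq:evidence}, this part has posterior mass at most $e^{-n\delta^2/4}$ with probability tending to one.

(iii) We use the theorem of Astala, Lassas and P\"aiv\"arinta \cite[Theorem 1]{ALP}. It states that two bounded, uniformly elliptic symmetric conductivities in a simply connected planar domain with the same Dirichlet-to-Neumann map are related by a quasiconformal map fixing the boundary. Thus $A=\Phi_*\gamma_0$.

Since $\gamma_0$ is scalar, $\Phi^{-1}$ is conformal on every open set on which $A$ is scalar. So it is conformal on the connected set $\Omega\setminus\overline D$. It is the identity on $\partial\Omega$, and hence on all of this set. If $A$ were scalar almost everywhere, the same argument would give $\Phi=\mathrm{id}$. This is impossible because $J(A)\le J_*<J(\gamma_0)$. The formula for $\det A$ follows from the definition of $\Phi_*$. Finally, Lemma \ref{lem:I}(ii) gives $\int\iota(\sqrt{\det A})\le J(A)\le J_*$, which is \eqref{eq:hist}.
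\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) By Lemma \ref{lem:I}(i) and (ii), for all $A\in\M$ and all $m$,
\begin{equation}\label{eq:coarse}
\int_D\iota(A^{[m]})\le m^{-2}\sum_QJ(A^Q)=J(A).
\end{equation}
By Fatou's lemma, $f\mapsto\int\iota(f)$ is lower semicontinuous in $L^1$. So there is $c>0$ such that $\|f-\gamma_0\|_{L^1}\le c$ implies $\int\iota(f)\ge J_*+\Delta/2$. Now apply \eqref{eq:closed} to the closed set $\{A:\|A^{[m]}-\gamma_0\|_{L^1}\le c\}$.

(ii) Alessandrini and Nesi \cite{AN} proved that the $\gamma_0$-harmonic extension of a homeomorphism of $\partial\Omega$ onto a convex curve is injective. So $U_{\gamma_0}$ is injective. For $A=\Phi_*\gamma_0\in\K$ it follows that $U_A=U_{\gamma_0}\circ\Phi^{-1}\ne U_{\gamma_0}$. By compactness, $\|U_A-U_{\gamma_0}\|_{L^2}$ is bounded below by a positive constant on a neighbourhood of $\K$.

For scalar $a$, orthogonality in the Dirichlet problem gives
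\[
\int_D(a-\gamma_0)|DU_{\gamma_0}|^2=\sum_{j=1}^2(\Lambda_a-\Lambda_{\gamma_0})(x_j,x_j)+\int_\Omega a\,|D(U_a-U_{\gamma_0})|^2 .
\]
Near $\K$ the last term is bounded below, by Poincar\'e's inequality. The sum is continuous on $\M$ and vanishes on $\K$. So the left side is bounded below by a positive constant on a smaller neighbourhood of $\K$. Since $|a-\gamma_0|\le\beta$, this remains true when $|DU_{\gamma_0}|^2$ is replaced by a function $0\le\psi\in C_c^\infty(D)$ close to it in $L^1(D)$. Apply Theorem \ref{thm:main}(ii) and use $\gamma_d\to\gamma_0$. The statements on the mean and on the quantiles follow, since $\int\psi a$ is bounded.
\end{proof}

\begin{rem}
Learning the pixel density from the data does not by itself help. Let $\pi$ be drawn from a fixed hyperprior with full support on a family of densities as in Assumptions \ref{as:prior}, compact for the distance $\|\log\pi-\log\pi'\|_\infty$. Then Theorem \ref{thm:main}(i) still holds in case (T1), with $V$ and $c$ depending on the family.

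Indeed, densities at distance $\eps$ give priors within a factor $e^{\eps d}$ of each other. So the value $J^\pi(\gamma_0)$ of the rate function is continuous in $\pi$, and has a minimiser $\pi_0$. The bound \eqref{eq:evidence} holds for the mixture with $J_*^{\pi_0}$. A finite cover of the family gives a neighbourhood of $\gamma_0$ with prior mass at most $\exp(-d(J^{\pi_0}(\gamma_0)-\eps))$. Lemma \ref{lem:gap} for $\pi_0$ completes the argument.
\end{rem}

\section{Application in an Inclusion Problem}\label{sec:appl}

A common task in impedance tomography is to find the size of an anomaly in a known background. Let the truth equal $\gamma_{\rm in}$ on the square $D_0$ and $1$ elsewhere. Take $\alpha=1/\beta$, and let $\log a$ be uniformly distributed on $[-\log\beta,\log\beta]$ in each pixel. This prior is centred at the background and treats conductivity and resistivity alike. The truth lies in the interior of the parameter set for all $N\ge4$.

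\begin{thm}\label{thm:incl}
For this prior and this truth, let $\gamma_{\rm in}\in(1/\beta,\beta)$ differ from $1$. There is $\delta>0$, depending only on $\beta$ and $\gamma_{\rm in}$, such that the following hold under Assumptions \ref{as:prior}.
\begin{enumerate}
\item[(i)] For every fixed $m$, in probability,
\[
\Pi_n\Big(\big|\{x\in D:\ |a^{[m]}(x)-\gamma_{\rm in}|\le\delta\}\big|<(1-\delta)|D_0|\Big)\to1 .
\]
\item[(ii)] If $n/d\to\infty$, the posterior concentrates, in the sense of Theorem \ref{thm:main}(ii), on conductivities $A$ for which $\sqrt{\det A}$ equals $\gamma_{\rm in}$ on a quasiconformal image of $D_0$ and $1$ elsewhere. This image has area at most $(1-\delta)|D_0|$.
\end{enumerate}
\end{thm}

\begin{proof}
In the plane, if scalar conductivities $a_k$ converge to a scalar constant $\bar\gamma$, then $1/a_k\to1/\bar\gamma$. This is the Keller--Dykhne duality \cite{JKO}. Here $a$ and $1/a$ have the same law, so $\bar\gamma=1$. By Lemma \ref{lem:I}(iv), $\iota(1)=0<\iota(\gamma_{\rm in})$. Hence (T2) holds, and $J_*<J(\gamma_0)=\iota(\gamma_{\rm in})|D_0|$. By continuity of $\iota$ there is $\delta>0$ with
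\[
(1-\delta)|D_0|\min_{|t-\gamma_{\rm in}|\le\delta}\iota(t)>J_* .
\]
The set of $A\in\M$ for which $|\{|A^{[m]}-\gamma_{\rm in}|\le\delta\}|\ge(1-\delta)|D_0|$ is closed. By \eqref{eq:coarse}, $J$ is bounded below on it by the left side of the last display. So \eqref{eq:closed} gives (i).

For (ii), Theorem \ref{thm:main}(iii) gives $\iota(\gamma_{\rm in})|\Phi(D_0)|\le J_*$ for every $\Phi_*\gamma_0\in\K$. Hence $|\Phi(D_0)|\le(1-\delta)|D_0|$.
\end{proof}

Thus, when $n/d\to\infty$, the posterior finds the correct contrast but loses at least a fixed fraction of the area of the inclusion. This fraction is the same for every polynomial noise level.

\end{document}
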